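\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Negative dependence and relaxation times for sampled ancestor trees with known sampling dates}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

In a sampled ancestor tree, every sample is either a tip or a direct ancestor of other samples. We ask how these choices interact once the sampling dates are known, and whether their interaction can trap a Markov chain Monte Carlo (MCMC) sampler. We answer both questions for the sampled ancestor birth-death prior with fixed, possibly time-varying, parameters and arbitrary dates.

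We prove that sampled ancestors repel each other. Their joint law is strongly Rayleigh, so their number is distributed as a sum of independent Bernoulli variables. We also prove that forbidding sampled ancestors only adds divergences: the two models can be coupled so that every divergence time of the sampled ancestor tree occurs in the tree without sampled ancestors.

We then show that a Gibbs version of the extended Wilson--Balding operator on $n$ samples has relaxation time between $(n-1)/2$ and $(2W+1)^3(n-1)$. Here $W\ge1$ is an explicit measure of how strongly the model favours ancestors over tips. With the uniform proposals of the original operator we obtain a quadratic bound, and the exponent two is sharp. The factor $W$ cannot be dropped. For some dates, every mixture of the standard tree operators needs exponentially many steps.

\section*{Author Summary}

A fossil may be an ancestor of a living species, and a patient may transmit an infection after being sampled. Phylogenetic software allows for this by jumping between trees with different numbers of branching events. We describe what the underlying model assumes about direct ancestors when only the dates of the samples are known. Learning that one sample is an ancestor never makes another more likely to be one, and excluding ancestors pushes branching events into the past. We also bound the number of steps needed to explore the possible trees. The bounds suggest a simple change to the way subtrees are reattached.

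\section*{Introduction}

Birth-death models in which a lineage can survive sampling \cite{Stadler} are used both in epidemiology and in dating with fossils \cite{Heath}. Gavryushkina et al.\ \cite{GWSD} made full Bayesian inference under these models possible by constructing an MCMC sampler for sampled ancestor trees. Its main move extends the Wilson--Balding operator \cite{WB}: a pruned subtree may be attached to an older tip, which then becomes a sampled ancestor. They tested the sampler on the prior distribution of trees with three fixed sampling dates.

We study that distribution for any number of dates. Foote \cite{Foote} estimated how often ancestors should occur in the fossil record, and Didier and Laurin \cite{DL} computed the law of divergence times given fossil ages and a topology. Our question is whether sampled ancestors reinforce one another when the topology is unknown. There is a reason to suspect that they do. A sampled ancestor keeps a lineage alive, and later samples can be ancestors on that lineage. Such feedback could split the prior between chain-like and bushy trees. Even without a split, a sampler that changes one node at a time might move slowly between the two.

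Convergence has been analysed for several chains on discrete trees. The leaf-moving chain of Aldous \cite{Aldous} has relaxation time of order $n^2$ \cite{Schw}. Spade et al.\ \cite{SHK} proved an $O(n^{5/2})$ bound for subtree prune and regraft moves on rooted topologies. Simper and Palacios \cite{SP} bounded the mixing time of a swap chain on ranked trees between orders $n^3$ and $n^4$. With sequence data, both fast \cite{SV} and exponentially slow \cite{MV} mixing are known. These results do not involve serial sampling or sampled ancestors, and we know of no earlier bound for the sampler of \cite{GWSD}. Fixing the dates is a real obstacle, because the rate at which two lineages merge then depends on all older samples.

We first identify the total prior weight of the trees on given dates with a multivariate Eulerian polynomial. The stability of these polynomials is due to Br\"and\'en, Haglund, Visontai and Wagner \cite{BHVW,HV}, and the theory of Borcea, Br\"and\'en and Liggett \cite{BBL} converts it into negative dependence. We then bound the relaxation time by revealing the tree from the present backwards, in the spirit of the martingale method of Lu and Yau \cite{LY}. The main new step is an inequality that controls the influence of the older samples uniformly in their number and dates.

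\section*{Methods}

\subsection*{Tree models given the sampling dates}

We use the skyline model of \cite{GWSD} without mass sampling before the present. One lineage starts at age $t_{or}$. The birth rate $\lambda>0$, death rate $\mu$, sampling rate $\psi$ and removal probability $r$ are piecewise constant functions of age. Lineages alive at age $0$ are sampled with probability $\rho$. This covers the transmission and fossilized birth-death processes. All parameters, including $t_{or}$, are held fixed.

Let $p(t)$ be the probability that a lineage alive at age $t$ leaves no sample, and put
\[
Q(t)=\exp\Bigl(-\int_0^t(\lambda+\mu+\psi-2\lambda p)\Bigr).
\]
We call the edge from the origin to the root the \emph{stem}. By \cite[Supporting Information, Theorem 1]{GWSD}, the density of a labelled tree is proportional to a product over its nodes. The factor is $2\lambda Q$ at a bifurcation, $\psi(1-r)$ at a sampled ancestor, $\psi(r+(1-r)p)/Q$ at a $\psi$-sampled tip and $\rho$ at an extant tip.

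Fix $n\ge2$ sample ages $t_{or}>t_1\ge\dots\ge t_n$. They are distinct, except that several samples may share the youngest age. We measure \emph{time}, as opposed to age, by the clock
\[
s(t)=\int_t^{t_{or}}\lambda Q,
\]
which starts at $0$ at the origin and increases towards the present. Put
\[
s_i=s(t_i),\qquad w_i=\frac{(1-r)Q}{r+(1-r)p}\,(t_i).
\]
We assume that the denominators are positive. The youngest samples cannot be ancestors, and for them we set $w_i=0$. Let $\A$ be the set of sampled ancestors. Given the dates, the prior $\pi$ is proportional to the \emph{weight}
\begin{equation}\label{weight}
\prod_{i\in\A}w_i\prod_{\text{bifurcation times }x}2\,dx
\end{equation}
on each labelled topology. Every tree has exactly $n-1$ \emph{internal nodes}, counting both bifurcations and sampled ancestors.

Our convergence bounds involve the quantity
\begin{equation}\label{W}
W=1+\max_i\frac{w_i}{s_i}.
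\end{equation}
If $r=1$ then $W=1$. For constant rates let $\kappa=\lambda+\mu+\psi$ and $g=t_{or}-t_1$. We check in the Supporting Information that
\begin{equation}\label{Wbound}
W\le1+\frac{(1-r)(\kappa+1/g)}{\lambda\bigl(r+(1-r)\min\{1-\rho,\mu/\kappa\}\bigr)}.
\end{equation}
This bound does not depend on $n$, and it depends on the dates only through $g$.

\subsection*{Markov chain Monte Carlo operators}

Cut an edge $e$ other than the stem, and let $\tau$ be the time of its younger end. If the older end was a bifurcation, suppress it. If it was a sampled ancestor, it becomes a tip. The detached subtree can be regrafted at any point of the remaining tree $R$ earlier than $\tau$. The \emph{graft measure} on these positions has density $2$ per unit time along the edges of $R$, including the stem, and an atom $w_j$ at each tip $j$. By \eqref{weight}, the weight of the resulting tree is the product of the weights of the two pieces and the graft measure.

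\subsubsection*{The Gibbs operator}

There are at most $2(n-1)$ edges other than the stem. The Gibbs operator cuts each with probability $1/(2(n-1))$, and otherwise does nothing. It then draws the new position from the normalised graft measure. The factorisation above shows that it is reversible for $\pi$. Gibbs regrafting has been used before on trees without sampled ancestors \cite{SV,HD}.

\subsubsection*{The original operators}

Call the edges and tips of $R$ that contain an admissible position \emph{items}. The extended Wilson--Balding operator of \cite{GWSD} chooses $e$ uniformly, and then chooses uniformly an item other than the current one. On an edge it draws the new \emph{age} uniformly from the admissible range. The \emph{uniform operator} chooses a bifurcation uniformly and redraws its age uniformly between its parent and its older child. Proposals are accepted with the Metropolis--Hastings--Green probability.

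We make one change. In \cite{GWSD}, a new root age is proposed from an exponential distribution. Since our origin is fixed, we treat the stem like any other edge. The remaining tree operators of \cite{GWSD} are the leaf to sampled ancestor jump, the narrow and wide exchanges, and the scale operator.

\subsection*{Measures of dependence and convergence}

A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. A random set is \emph{strongly Rayleigh} if its generating polynomial is stable. Such a set is \emph{negatively associated}: increasing functions of disjoint groups of its indicators have non-positive covariance \cite[Theorem 4.9]{BBL}.

Let $T,T'$ be successive states of a reversible chain at stationarity. We write
\[
\mathcal E(f)=\tfrac12\E\bigl(f(T)-f(T')\bigr)^2,\qquad
\trel=\sup_f\frac{\Var_\pi f}{\mathcal E(f)}.
\]
It is enough to take the supremum over bounded non-constant $f$. Every square-integrable tree statistic has integrated autocorrelation time at most $2\trel$. An upper bound on the relaxation time $\trel$ therefore guarantees an effective sample size for all statistics at once.

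\section*{Results}

Formal statements and proofs are given in the Supporting Information.

\subsection*{Dependence among sampled ancestors}

For all parameters and dates, the set $\A$ is strongly Rayleigh (Theorem~\ref{thm:SR}). In particular,
\[
\pi(i\in\A,\ j\in\A)\le\pi(i\in\A)\,\pi(j\in\A)\qquad(i\ne j).
\]
The number of sampled ancestors is distributed as a sum of independent Bernoulli variables. Hence the prior on the dimension of the tree is always unimodal. Moreover, sample $i$ is an ancestor with probability at most $w_i/(s_i+w_i)$, however many later samples there are. So each sample is a tip with probability at least $1/W$.

\subsection*{The effect of forbidding sampled ancestors}

Software that uses the same tree density but treats all samples as tips works with $\pi^0=\pi(\,\cdot\mid\A=\emptyset)$. Trees $T\sim\pi$ and $T^0\sim\pi^0$ can be coupled so that $T^0$ has all the bifurcation times of $T$, together with one extra for each sampled ancestor of $T$ (Theorem~\ref{thm:SR}). In this coupling the root of $T^0$ is at least as old as the root of $T$. The same holds for the $j$th oldest bifurcation whenever $T$ has one.

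\subsection*{Relaxation time of the Gibbs operator}

For all parameters and dates (Theorem~\ref{thm:gibbs}),
\begin{equation}\label{main}
\frac{n-1}{2}\le\trel\le(2W+1)^3(n-1).
\end{equation}
When $W$ is bounded, a bounded number of moves per sample yields one effectively independent tree. This holds whether the samples are contemporaneous, clustered, or spread over a long period.

\subsection*{Relaxation time of the original operators}

Suppose that the rates are constant and that a sampler uses the Wilson--Balding and uniform operators, each with probability at least $\alpha$. Then
\[
\trel\le\frac3\alpha\,(1+\kappa t_{or})(2W+1)^3(n-1)^2 .
\]
If only these two operators are used, there are dates with $W=1$ and $\trel\ge(n-3)^2/14$ (Theorem~\ref{thm:orig}). On those dates the Gibbs operator is faster by a factor of order $n$.

Sampled ancestors can nevertheless trap the sampler. For any constant rates with $r<1$ and all large $n$, there are dates with $W\le2^n$ on which every mixture of the operators above has $\trel\ge2^n/(32n)$ (Theorem~\ref{thm:slow}). Thus the power $W^3$ in \eqref{main} cannot be replaced by a power below one.

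\subsection*{Application to infinite-sites data}

The dependence results and the upper bound in \eqref{main} extend to the posterior under the infinite-sites model, conditional on the ages of the mutations (Theorem~\ref{thm:data}). This includes the posterior for a cluster of genomes that are all identical to their source.

\section*{Discussion}

The feedback suggested in the Introduction does not occur. A tree has exactly $n-1$ internal nodes, and sampled ancestors compete for them with each other and with bifurcations. Negative dependence alone does not make the sampler fast, however. In our slow example a single chain of ancestors is outweighed by exponentially many trees with two lineages, but only a negligible part of that weight is one move away. The example is extreme, since its dates crowd the origin. By \eqref{main}, the Gibbs operator can be slow only when $W$ is large.

The Gibbs operator can serve as a proposal for any posterior, and its acceptance probability then involves only the likelihood ratio. It needs one pass over the tree. We have not tested it on data. Our quadratic lower bound concerns the Wilson--Balding and uniform operators alone, and does not apply to samplers that also use exchange moves.

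Several questions remain open. We do not know the best exponent of $W$, which lies between one and three. We bound the relaxation time and not the burn-in from an arbitrary tree. Our results do not cover updates of the parameters or of mutation ages, nor clade constraints such as those in the bear analysis of \cite{GWSD}. For general sequence likelihoods, the examples of \cite{MV} suggest that further assumptions will be needed.

\newpage
\begin{center}\Large Supporting Information\end{center}

The lemmas and theorems of Sections 1 and 2 use only the form \eqref{weight}. They hold for any times $0<s_1\le\dots\le s_n$ with ties only at $s_n$, and any weights $w_i\ge0$ that vanish when $s_i=s_n$.

\section{The law of the sampled ancestors}

Define the multivariate Eulerian polynomial
\[
E_n(a,b)=\sum_{\sigma\in S_n}\ \prod_{j:\,\sigma_j<\sigma_{j+1}}a_{\sigma_j}\prod_{j:\,\sigma_j>\sigma_{j+1}}b_{\sigma_{j+1}} .
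\]
The next lemma adapts a standard encoding of binary trees \cite{Mau,LS}.

\begin{lemma}\label{lem:code}
The weight \eqref{weight} is the image of the following measure on marked permutations of the samples. Each adjacent pair $(i,j)$ is marked either by a bifurcation time in $(0,\min\{s_i,s_j\})$, with Lebesgue weight, or, if $s_i<s_j$, by the sampled ancestor $i$, with weight $w_i$. In particular, the total weight is $E_n(s+w,s)$.
\end{lemma}

\begin{proof}
Use the factor $2$ at each bifurcation to order its children. Draw each sampled ancestor as a left child on an edge of length zero. Read the samples from left to right, and mark each adjacent pair by its most recent common ancestor. Each internal node is used exactly once, and the marks are of the stated kinds.

Conversely, outside a null set the marks have distinct times. Split the permutation at its earliest mark and repeat in both blocks. If the earliest mark of a block is a sampled ancestor $i$, then $i$ is first in that block, because a mark immediately to its left would be earlier than $s_i$. So the procedure gives a valid tree and inverts the encoding. Finally, $s_i<s_j$ is equivalent to $i<j$ whenever $w_i>0$, which gives the total weight.
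\end{proof}

\begin{lemma}[\cite{BHVW,HV}]\label{lem:stable}
The polynomial $E_n$ is stable.
\end{lemma}

\begin{proof}
We include a short proof. As $E_n$ is homogeneous, we may use the right half-plane. We argue by induction from $E_1=1$.

In the monomial of a permutation of $1,\dots,n-1$, the variable $a_i$ is absent exactly when $i$ is last or is followed by a smaller entry. The variable $b_i$ is absent exactly when $i$ is first or is preceded by a smaller entry. Inserting $n$ in the $n$ possible places therefore multiplies the monomial by each of its $n$ absent variables in turn. For each $z\in\{a_i,b_i:i<n\}$ write $E_{n-1}=A_z+zB_z$, with $A_z,B_z$ free of $z$. Then
\[
E_n=\sum_z zA_z,\qquad nE_{n-1}=\sum_zA_z .
\]
Let all variables have positive real part. By the second identity, some $A_z$ is non-zero. For any such $z$ we have $\operatorname{Re}(B_z/A_z)\ge0$, since $A_z+zB_z$ has no zero with $\operatorname{Re}z>0$. So $zA_z/E_{n-1}=(1/z+B_z/A_z)^{-1}$ has positive real part. Summing gives $E_n\ne0$.
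\end{proof}

We use three standard facts \cite{BBL}. Stability is preserved by identifying variables. It is preserved by giving a variable a real value, unless the result is identically zero. It is also preserved by \emph{polarisation}, which for a variable $\xi$ of degree at most $N$ replaces $\xi^j$ by $e_j(\xi_1,\dots,\xi_N)/\binom Nj$, where $e_j$ is the elementary symmetric polynomial.

\begin{theorem}\label{thm:SR}
(a) Under $\pi$ the set $\A$ is strongly Rayleigh, and $|\A|$ is distributed as a sum of independent Bernoulli variables.

(b) There is a coupling of $T\sim\pi$ and $T^0\sim\pi(\,\cdot\mid\A=\emptyset)$ in which every bifurcation time of $T$ is a bifurcation time of $T^0$.

(c) For every $i$, $\pi(i\in\A)\le w_i/(s_i+w_i)$.
\end{theorem}

\begin{proof}
Divide $(0,s_n)$ into finitely many intervals $I_c$, with every $s_i$ among the endpoints. Let $N_c$ count the bifurcations in $I_c$. By Lemma~\ref{lem:code},
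\begin{equation}\label{pgf}
\E\Bigl[\prod_c\xi_c^{N_c}\prod_{i\in\A}z_i\Bigr]=\frac{E_n(a,b)}{E_n(s+w,s)},
\quad b_i=\sum_{I_c\subset(0,s_i]}|I_c|\,\xi_c,\quad a_i=b_i+w_iz_i .
\end{equation}
If all $\xi_c$ and $z_i$ lie in the upper half-plane, so do all $a_i$ and $b_i$. Hence \eqref{pgf} is stable.

(a) Setting all $\xi_c=1$ shows that $\A$ is strongly Rayleigh. Identifying the $z_i$ then shows that the generating polynomial of $|\A|$ has only real zeros. They are non-positive, so the polynomial is a product of Bernoulli generating functions.

(b) Polarise each $\xi_c$ into $n-1$ variables. This gives a strongly Rayleigh set in which $N_c$ is the number of elements in the $c$th group. The event $\A=\emptyset$ is decreasing and depends on other coordinates. By negative association,
\[
\E[\phi(N)\mid\A=\emptyset]\ge\E\phi(N)
\]
for every increasing function $\phi$ of the vector $N=(N_c)$. By Strassen's theorem \cite{Strassen}, this is equivalent to the existence of a coupling with $N_c(T)\le N_c(T^0)$ for all $c$.

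Let the mesh of the partition tend to zero. The space of multisets of at most $n-1$ points in $[0,s_n]$ is compact, so the joint laws of the two sets of bifurcation times have a weak limit point. It has the required marginals and is supported on pairs ordered by inclusion. Complete each set to a tree using its conditional law.

(c) Given the permutation in Lemma~\ref{lem:code}, the probability that $i\in\A$ is either $0$ or $w_i/(s_i+w_i)$.
\end{proof}

\subsection*{Comparison with the three-sample test}

The test in \cite{GWSD} uses $\lambda=2$, $\mu=1$, $\psi=0.5$, $r=0.9$ and ages $2,1,0$. Its origin has weight $Q(t_{or})\,dt_{or}$ up to age $1000$, which is uniform in our clock. The polynomial $E_3=(a_1+b_1)(a_2+b_2)+2a_1b_1$ is the derivative of $a_1b_1(a_2+b_2)$ under a common shift of all variables. Integrating over the origin therefore gives $a_1b_1(a_2+b_2)$, with the clock started at age $1000$. So samples 1 and 2 are ancestors with probabilities $w_1/(s_1+w_1)\approx9.66\%$ and $w_2/(2s_2+w_2)\approx4.28\%$. These agree with the sums of the corresponding topology probabilities tabulated in \cite{GWSD}.

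\section{The Gibbs operator}

For an edge $e$ other than the stem, let $f_e$ be the mean of $f$ over the regrafts of the subtree below $e$, under the normalised graft measure. The Gibbs operator satisfies
\begin{equation}\label{D}
\mathcal E(f)=\frac{\mathcal D(f)}{2(n-1)},\qquad\text{where }\ \mathcal D(f)=\E\sum_e(f-f_e)^2 .
\end{equation}
We will bound $\Var f$ by a sum over the internal nodes. Each term has one part controlled by $\mathcal D(f)$, and a second part caused by the older samples. Lemma~\ref{lem:key} bounds the second parts by the first.

\subsection*{The older part of the tree}

For $0<u\le s_n$ and $k\ge1$, an \emph{old part} is a tree on the samples with $s_i<u$ and $k$ further labelled tips at time $u$. Let $Z_k(u)$ be the total weight of old parts, and let $\E_{k,u}$ denote expectation under the normalised weight. Let $\Lambda$ be the graft measure of all positions earlier than $u$ in an old part. Cutting off the last of $k+1$ further tips gives
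\[
\ell_k(u):=\E_{k,u}\Lambda=Z_{k+1}(u)/Z_k(u).
\]
A prime denotes $d/du$, and a superscript $+$ denotes the value just after a sample time. For $u\le s_1$, Lemma~\ref{lem:code} gives $Z_k=k!\,u^{k-1}$. Considering the latest node of an old part gives
\begin{equation}\label{Z}
Z_k'=k(k-1)Z_{k-1}\ \text{ between samples},\qquad Z_k^+=Z_{k+1}+kw_iZ_k\ \text{ at }s_i<s_n .
\end{equation}
At $s_i$ we write $\beta_k=kw_i/(kw_i+\ell_k)$.

\begin{lemma}\label{lem:ell}
For all $k\ge1$ and $0<u\le s_n$,
\begin{equation}\label{ell1}
\frac{\ell_k}{k+1}\ge\frac{\ell_{k+1}}{k+2}\ge u,
\end{equation}
\begin{equation}\label{ell2}
\ell_k\le\frac{\E_{k,u}\Lambda^2}{\ell_k}\le\ell_{k+1}+(W-1)u .
\end{equation}
\end{lemma}

\begin{proof}
Put $y_k=\ell_k/(k+1)$, and $d_k=y_{k-1}-y_k$ for $k\ge2$. For $u\le s_1$ we have $y_k=u$. Between samples, \eqref{Z} gives $y_1'=1$ and, for $k\ge2$,
\[
y_k'=1+\frac{(k-1)d_k}{y_{k-1}},\qquad
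d_k'=\frac{(k-2)d_{k-1}}{y_{k-2}}-\frac{(k-1)d_k}{y_{k-1}},
\]
where the first term of $d_2'$ is absent. By induction on $k$, each $d_k$ stays non-negative. Then $y_k'\ge1$, so \eqref{ell1} persists up to the next sample.

At a sample, \eqref{ell1} shows that $h_k=\ell_k/k$ decreases in $k$ and is at least $u$. By \eqref{Z},
\[
y_k^+=\beta_kh_k+(1-\beta_k)h_{k+1}\in[h_{k+1},h_k].
\]
So \eqref{ell1} also holds just after the sample.

The first inequality in \eqref{ell2} is Jensen's. For the second, draw an old part with $k+1$ further tips and cut off the last. The result has the law of an old part with $k$ further tips, biased by $\Lambda$. Its mean graft measure is therefore $\E_{k,u}\Lambda^2/\ell_k$. The cut removes an edge and turns at most one sampled ancestor $j$ into a tip. So it increases $\Lambda$ by at most $w_j\le(W-1)u$.
\end{proof}

\subsection*{Revealing the tree backwards}

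Let $\Phi_u$ be the forest formed by the nodes at times at least $u$, and let $k$ be its number of trees. Given $\Phi_u$, the rest of the tree is an old part with the normalised weight. By \eqref{Z}, as $u$ decreases from $s_n$ the forest evolves as a Markov process with two kinds of transition.
\begin{itemize}
\item Between samples, each pair of trees merges at rate $2/\ell_{k-1}$.
\item At $s_i$, sample $i$ becomes the parent of each of the $k$ roots with probability $\beta_k/k$. With probability $1-\beta_k$ it becomes a new tip.
\end{itemize}
We call the creation of an internal node a \emph{join}. There are $n-1$ joins in all.

Fix a bounded function $f$. For a forest $\Phi$ with $k$ trees at time $u$, define
\[
F=\E[f\mid\Phi],\qquad G=\frac{\E[\Lambda f\mid\Phi]}{\ell_k},\qquad\eps=F-G .
\]
For a possible join $J$ at time $u$, let $\Phi^J$ be the forest if $J$ occurs. Let $\Phi^0$ be the forest if no join occurs, so that at a sample time $\Phi^0$ contains the new tip. We use subscripts $J$ and $0$ for the corresponding values. Put $L_J=G_J-F_0$, so that
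\begin{equation}\label{split}
F_J-F_0=L_J+\eps_J .
\end{equation}
A bar denotes the average over the joins possible at a given moment. Sums over $J$ run over the joins that actually occur.

\begin{lemma}\label{lem:key}
$\E\sum_J\eps_J^2\le4W^2\,\E\sum_JL_J^2$.
\end{lemma}

\begin{proof}
Put $C=2W$ and $K=k+1$. We show that
\[
X=K\eps^2+\sum_{\text{joins so far}}\bigl(CL_J^2-\eps_J^2/C\bigr)
\]
is a submartingale as $u$ decreases. It is bounded and starts non-negative. Almost surely the whole tree is revealed at some $u>0$, after which $\eps=0$. The lemma then follows by bounded convergence as $u\to0$.

\emph{Between samples.} For a fixed forest, $Z_kF$ and $Z_{k+1}G$ are the integrals of $f$ and $\Lambda f$ over old parts. They are absolutely continuous in $u$. Increasing $u$ admits a new latest bifurcation, and also increases $\Lambda$ at rate $2k$. Hence, almost everywhere,
\[
(Z_kF)'=k(k-1)Z_{k-1}\bar F_J,\qquad
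(Z_{k+1}G)'=2kZ_kF+k(k-1)Z_k\bar G_J .
\]
If $k=1$, these give $\eps'=-2\eps/\ell_1$, so $X$ does not decrease as $u$ decreases.

For $k\ge2$, let $c=k(k-1)/\ell_{k-1}$ be the total join rate. Here $F_0=F$, so \eqref{Z} and \eqref{split} give
\[
F'=c(\bar L_J+\bar\eps_J),\qquad G'=\frac{kK\eps+k(k-1)\bar L_J}{\ell_k}.
\]
Put $\zeta=K\ell_{k-1}/\ell_k-k$. By \eqref{ell1}, $\zeta\ge0$. By \eqref{ell2} and $\ell_k\ge Ku$, we have $\zeta\le W$. Subtracting the two derivatives,
\[
\frac{K\eps'}{c}=K\bar\eps_J+(1-\zeta)\bar L_J-\frac{K(k+\zeta)}{k-1}\,\eps .
\]
A join replaces $K\eps^2$ by $k\eps_J^2$, and between joins $K\eps^2$ changes at rate $-2K\eps\eps'$. So the drift of $X$, divided by $c$, is the average over $J$ of
\[
\Bigl(k-\frac1C\Bigr)\eps_J^2-2K\eps\eps_J+CL_J^2-2(1-\zeta)\eps L_J+\frac{K(K+2\zeta)}{k-1}\,\eps^2 .
\]
Minimising over $\eps_J$ and $L_J$, and using $C\ge2$, we bound this below by $\eps^2$ times
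\[
\Bigl(\frac{K^2}{k-1}-\frac{K^2}{k-1/2}-\frac1C\Bigr)+\Bigl(\frac{2K\zeta}{k-1}-\frac{\zeta^2}{C}\Bigr).
\]
The first bracket is non-negative because $K^2/((k-1)(2k-1))\ge1/2$. The second is non-negative because $0\le\zeta\le C/2$.

\emph{At a sample.} Let $u=s_i$ and $w=w_i$, and suppose there are $k$ trees later than $u$. If $w=0$, then $\eps$ is unchanged and $K$ increases. Suppose $w>0$, and write $\beta=\beta_k$ and $\beta+d=\beta_{k+1}$. Then $d\ge0$, since $\ell_k/k$ decreases in $k$. If sample $i$ is a tip, it adds $w$ to $\Lambda$. Therefore
\[
F^+=\beta\bar F_J+(1-\beta)F_0,\qquad
Z_{k+1}^+G^+=kwZ_{k+1}\bar G_J+Z_{k+2}G_0+wZ_{k+1}F_0 .
\]
By \eqref{Z} and \eqref{split}, these can be written as
\[
F^+=F_0+\beta(\bar L_J+\bar\eps_J),\qquad
G^+=F_0+\frac kK(\beta+d)\bar L_J-(1-\beta-d)\eps_0 .
\]
Hence
\[
\eps^+=\beta\bar\eps_J+(1-\beta-d)\eps_0+\frac{\beta-kd}{K}\,\bar L_J .
\]
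A mean of squares is at least the square of the mean. So the submartingale inequality at $u$ follows from
\[
K(\eps^+)^2\le\beta\Bigl(K-\frac1C\Bigr)(\bar\eps_J)^2+(1-\beta)(K+1)\eps_0^2+\beta C(\bar L_J)^2 .
\]
By the Cauchy--Schwarz inequality, this holds if
\[
S:=\frac{\beta CK}{CK-1}+\frac{K(1-\beta-d)^2}{(K+1)(1-\beta)}+\frac{(\beta-kd)^2}{CK\beta}\le1 .
\]
Using $(1-\beta-d)^2\le(1-\beta)(1-\beta-d)$ and $(\beta-kd)^2\le\beta^2+k^2d^2$, we get
\begin{equation}\label{S}
1-S\ge\Bigl(\frac{1-\beta}{K+1}-\frac{2\beta}{CK-1}\Bigr)+d\Bigl(\frac K{K+1}-\frac{k}{CK}\cdot\frac{kd}{\beta}\Bigr).
\end{equation}
By \eqref{ell1}, $\beta/(1-\beta)=kw/\ell_k\le(W-1)k/K$. Also $CK-1\ge2(W-1)K$. Thus
\[
\frac{2\beta}{CK-1}\le\frac{(1-\beta)k}{K^2}\le\frac{1-\beta}{K+1}.
\]
By \eqref{ell2} and \eqref{ell1},
\[
\frac{kd}\beta=K\,\frac{kw+\ell_k}{Kw+\ell_{k+1}}-k\le1+\frac{K(W-1)u}{\ell_{k+1}}\le W=\frac C2 .
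\]
Both brackets in \eqref{S} are therefore non-negative.
\end{proof}

\begin{lemma}\label{lem:local}
$\E\sum_JL_J^2\le(W+\frac12)\,\mathcal D(f)$.
\end{lemma}

\begin{proof}
Consider an edge $e$ whose older end is an internal node at time $u$. Let $\Lambda_e$ be the graft measure of the positions strictly earlier than $u$. Let $m_e$ be the mean of $f$ over regrafts to those positions. Let $a_e=w_i$ if the node is a sampled ancestor $i$, and $a_e=0$ otherwise.

Let $e$ be an edge directly below the node created by a join $J$. Cutting $e$ detaches one of the trees of $\Phi^0$. Every completion of $\Phi^0$ arises in exactly one way from a completion of $\Phi^J$ by regrafting this tree earlier than $u$. The weights of the two old parts differ by the graft measure. If $\Phi^J$ has $k$ trees, it follows that
\[
F_0=\frac{\E[\Lambda_em_e\mid\Phi^J]}{\ell_k},\qquad
L_J=\frac{\E[\Lambda_e(f-m_e)\mid\Phi^J]}{\ell_k}.
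\]
By the Cauchy--Schwarz inequality,
\[
L_J^2\le\frac{\E_{k,u}[\Lambda(\Lambda+a_e)]}{\ell_k^2}\ \E\Bigl[\frac{\Lambda_e}{\Lambda_e+a_e}(f-m_e)^2\Bigm|\Phi^J\Bigr].
\]
By Lemma~\ref{lem:ell}, the first factor is at most
\[
\frac{\ell_{k+1}+2(W-1)u}{\ell_k}\le1+\frac{2W-1}{k+1}\le W+\frac12 .
\]
Distinct joins use distinct edges, so it remains to prove that
\begin{equation}\label{helmert}
\E\sum_e\frac{\Lambda_e}{\Lambda_e+a_e}(f-m_e)^2=\mathcal D(f).
\end{equation}

This is the usual updating formula for a sum of squares. Fix the two pieces left by a cut, let $\nu$ be their graft measure, and regard $f$ as a function of the position. Let $\Lambda(u)$ be the mass of the positions earlier than $u$, and let $m(u)$ be the mean of $f$ over them. Put
\[
V(u)=\int_{\text{earlier than }u}f^2\,d\nu-\Lambda(u)m(u)^2 .
\]
Then $V(0+)=0$. Between atoms, $V'(u)=2\sum(f-m(u))^2$, summed over the positions at time $u$. At an atom of mass $a$, the function $V$ jumps by $a\Lambda(f-m)^2/(\Lambda+a)$. Hence
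\[
\int\frac{\Lambda_e}{\Lambda_e+a_e}(f-m_e)^2\,d\nu=\int(f-f_e)^2\,d\nu .
\]
Integrating over the two pieces gives \eqref{helmert}.
\end{proof}

\begin{theorem}\label{thm:gibbs}
Every bounded $f$ satisfies $\Var_\pi f\le\frac12(2W+1)^3\,\mathcal D(f)$. The Gibbs operator satisfies
\[
\frac{n-1}2\le\trel\le(2W+1)^3(n-1).
\]
\end{theorem}

\begin{proof}
Along the backward process, $F$ is a bounded martingale that starts at $\E f$ and ends at $f(T)$. Between samples it accumulates variance at a rate equal to the sum, over the possible joins, of the join rate times $(F_J-F_0)^2$. At a sample, its conditional variance is at most its mean square distance from $F_0$. Hence
\[
\Var f\le\E\sum_J(F_J-F_0)^2 .
\]
By \eqref{split}, the triangle inequality in $L^2$, and Lemmas~\ref{lem:key} and~\ref{lem:local},
\[
\Var f\le(1+2W)^2\,\E\sum_JL_J^2\le\tfrac12(2W+1)^3\,\mathcal D(f).
\]
The upper bound on $\trel$ follows from \eqref{D}.

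For the lower bound, divide $(0,s_n)$ at the sample times. Give a bifurcation the sign $+1$ if it lies in the first half of its interval, and $-1$ otherwise. Let $f$ be the sum of the signs and $B$ the number of bifurcations. Given the permutation and $\A$ in Lemma~\ref{lem:code}, the signs are independent and fair. So $\Var f=\E B>0$.

A move removes one internal node and creates one. The squared change in $f$ is at most twice the number of bifurcations among these two nodes. A bifurcation is removed with probability $\E B/(n-1)$, and by reversibility one is created with the same probability. Thus $\mathcal E(f)\le2\,\E B/(n-1)$.
\end{proof}

\section{The original operators}

Let $\Gamma$ be the supremum, over age intervals in $[0,t_{or}]$, of the maximum of $\lambda Q$ on the interval divided by its mean there.

\begin{lemma}
For constant rates, $\Gamma\le1+\kappa t_{or}$ and \eqref{Wbound} holds.
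\end{lemma}

\begin{proof}
We have $|(\log Q)'|\le\kappa$. So for an interval $I$ of length $h$ and any $t\in I$,
\[
\int_IQ\ge Q(t)\,\frac{1-e^{-\kappa h}}{\kappa}\ge\frac{Q(t)\,h}{1+\kappa h}.
\]
This bounds $\Gamma$, and it also gives $s_i\ge\lambda Q(t_i)/(\kappa+1/g)$. A lineage leaves no sample if its first event is a death, or if it has no event and is missed at the present. Hence
\[
p(t)\ge(1-e^{-\kappa t})\frac\mu\kappa+e^{-\kappa t}(1-\rho)\ge\min\{1-\rho,\mu/\kappa\}.
\]
Substituting these bounds in \eqref{W} gives \eqref{Wbound}.
\end{proof}

\begin{theorem}\label{thm:orig}
(a) Consider a mixture of $\pi$-reversible operators that uses the Wilson--Balding and uniform operators, each with probability at least $\alpha$. Then
\[
\trel\le\frac{3\Gamma}{\alpha}(2W+1)^3(n-1)^2 .
\]
(b) Fix $t_{or}$ and constant rates with $r=1$. For each $n\ge4$ there are dates on which every mixture of only these two operators has $\trel\ge(n-3)^2/14$.
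\end{theorem}

\begin{proof}
(a) Fix the two pieces left by a cut, and let $\nu$ be the normalised graft measure. With respect to $\nu$, the Gibbs operator has transition density $1/(2(n-1))$.

The remaining tree has at most $n-1$ samples, so there are at most $3(n-1)$ items. On each item, the proposal law is at least $1/\Gamma$ times $\nu$ conditioned on that item. Between different items, the Wilson--Balding proposal density is therefore at least
\[
\frac1{2(n-1)}\cdot\frac1{3(n-1)\Gamma}
\]
in both directions. The density of accepted moves is the smaller of the two proposal densities, so it obeys the same bound.

A Gibbs move within an item changes only the age of one bifurcation. It can arise from either of the two edges below that node. These two contributions together are at most $1/(n-1)$ times the conditional law of the age. The uniform operator makes accepted moves with at least $1/((n-1)\Gamma)$ times that law.

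So $\mathcal E$ for the mixture is at least $\alpha/(3(n-1)\Gamma)$ times $\mathcal E$ for the Gibbs operator. Now apply Theorem~\ref{thm:gibbs}.

(b) Put $n-3$ old samples at times $\eta,2\eta,\dots,(n-3)\eta$. Put three young samples at times $s_*-2\eta$, $s_*-\eta$ and $s_*=s(0)$. Let $\eta\to0$. In Lemma~\ref{lem:code}, an adjacent pair has weight of order $\eta$ unless both of its samples are young. So with probability tending to one the young samples are consecutive, and the two marks between them are later than all old samples. They then form a clade whose root is later than all old samples. Call this event $H$. The three topologies of the clade each have limiting probability $1/3$.

Let $f$ be the indicator that $H$ holds with one specified topology. Then $\Var f\to2/9$. Transitions that start or end outside $H$ have vanishing probability. A transition within $H$ can change $f$ only if it is a Wilson--Balding move that cuts one of the four edges inside the clade. It must then choose one of at most three items, out of at least $n-3$. Thus
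\[
\mathcal E(f)\le\frac12\cdot\frac4{2n-2}\cdot\frac3{n-3}+o(1),
\]
uniformly in the mixture. Hence $\liminf\trel\ge\frac2{27}(n-1)(n-3)>(n-3)^2/14$.
\end{proof}

\begin{theorem}\label{thm:slow}
Suppose the dates are distinct, $w_i>0$ for $i<n$, and $\max_iw_i\le2^{n-1}s_1$. Then every mixture of the Gibbs operator and the tree operators of \cite{GWSD} satisfies
\[
\trel\ge\Bigl(4\sum_{i<n}\frac{s_i}{w_i}\Bigr)^{-1}.
\]
For fixed $t_{or}$, constant rates with $r<1$, and all large $n$, there are dates with $W\le2^n$ and $\trel\ge2^n/(32n)$.
\end{theorem}

\begin{proof}
Let $T_0$ be the tree in which all samples lie on one lineage. Its weight is $w_1\cdots w_{n-1}$. There are $2^{n-1}-1$ ways to divide the samples between two lineages that split before $s_1$. Each has at least $2s_1/\max_iw_i$ times the weight of $T_0$. Hence $\pi(T_0)\le1/2$.

The exchange, scale and uniform operators cannot change $T_0$. The other operators can leave it only by cutting the edge below some sample $i$ and regrafting earlier than $s_i$. The set $\mathcal N$ of resulting trees has probability $\pi(T_0)\sum_{i<n}2s_i/w_i$. Let $f$ be the indicator of $T_0$. Then $\mathcal E(f)$ is the stationary probability of a step from $T_0$ into $\mathcal N$, which is at most $\pi(\mathcal N)$. Also $\Var f\ge\pi(T_0)/2$. This proves the first claim.

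The ancestor weight is a continuous positive function of the date near the origin. So there is a $\bar w>0$ such that it lies in $[\bar w/2,\bar w]$ for all sufficiently early dates. For large $n$, choose distinct sample times in $[2^{1-n}\bar w,2^{2-n}\bar w]$. The hypothesis then holds, and $2^{n-3}\le w_i/s_i\le2^{n-1}$ for $i<n$. This proves the second claim.
\end{proof}

\section{Infinite-sites data}

Suppose that mutations fall on every edge, including the stem, at a known rate $\theta$ per unit age. Each mutation hits a new site, and the sequence at the origin is known. Cutting the tree at the mutations divides it into \emph{haplotype pieces}.

\begin{theorem}\label{thm:data}
Condition on the sequences and on mutation ages that are compatible with them, distinct from each other and distinct from the sampling dates. Then the haplotype pieces are independent, and each has a law of the form \eqref{weight}. Parts (a) and (b) of Theorem~\ref{thm:SR} hold for this posterior. The Gibbs operator that regrafts within pieces has $\trel\le(2W_*+1)^3(n-1)$, where $W_*$ is the largest value of \eqref{W} among the pieces. In particular, $\trel\le27(n-1)$ when $r=1$.
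\end{theorem}

\begin{proof}
The sets of samples carrying two mutations are nested or disjoint. Mutations carried by the same set are ordered by their ages. So the conditioning determines the origin of each piece, its samples, and the mutations that leave it. Treat these outgoing mutations as samples with weight $w=0$. Any choice of a tree for each piece glues to a tree compatible with the data.

The likelihood is a constant times $e^{-\theta\times\text{total length}}$, with length measured in age. It factorises over the edges, and has the effect of replacing $Q(t)$ by $Q(t)e^{-\theta t}$ in the node factors. The posterior is therefore a product of laws \eqref{weight}, each with its clock started at the origin of its piece.

A product of stable polynomials is stable, and the couplings of Theorem~\ref{thm:SR}(b) can be taken independently in the pieces. Variance under a product measure is at most the sum of the expected conditional variances in the factors. Applying Theorem~\ref{thm:gibbs} in each piece gives $\Var f\le\frac12(2W_*+1)^3\mathcal D(f)$. The pieces have $n-1$ internal nodes in total, so \eqref{D} holds unchanged.
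\end{proof}

\end{document}
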